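# QUASI-POLYNOMIAL APPROXIMATION SCHEMES FOR TWO KNAPSACK PROBLEMS WITH CASCADED MONOTONE RESOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation schemes for the multi-dimensional and complex-demand Knapsack problems rely on the fact that demands add up. We ask what remains when addition is replaced by an arbitrary monotone rule. Items are considered in a fixed order, and each decision updates $d$ resources. The new level of resource $i$ may be any nondecreasing function of the decision and of the old levels of resources $1,\dots,i$. For every fixed $d$, we give deterministic quasi-polynomial time approximation schemes for the resulting packing and covering problems. They satisfy all constraints exactly and only evaluate the update rules and compare their values. Under the Exponential Time Hypothesis, their running time $2^{(\log n)^{O(d)}}$ is optimal for $d\ge4$, up to the constant in the top exponent. Under the same hypothesis, packing has no polynomial-time constant-factor approximation even with two non-interacting resources and one apparent-power constraint.

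**Keywords.** Non-linear Knapsack, complex power, monotone dynamic programming, approximation scheme, Exponential Time Hypothesis.

## 1. INTRODUCTION

### 1.1. Motivation and problem model

Nguyen [18] gave polynomial-time approximation schemes (PTASs) for two Knapsack problems from alternating current (AC) systems. In both, one adds up the active and reactive power of the chosen items and bounds the magnitude of the total, from above or from below. Many quantities that limit a power system are not sums, however. A transformer heats and cools, and a battery saturates and has load-dependent losses. Such quantities are still monotone: more load never leaves the equipment in a better state. We study how far this property suffices for approximation.

A *cascade* has items $1,\dots,n$, weights $u_k\ge0$, and $d$ resources. The state at time $t$ lies in a product of $d$ subsets of $\mathbb R\cup\{\pm\infty\}$, ordered coordinatewise. From a given initial state $\sigma_0$, a set $x$ of items produces the states

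$$\sigma_t(x)=F_t\big(\sigma_{t-1}(x),[t\in x]\big),\qquad t=1,\dots,n,$$

where $[t\in x]\in\{0,1\}$ is the decision on item $t$. Our only assumption on $F_t$ is that its $i$-th component has the form

$$F_{t,i}(z_1,\dots,z_i,\beta)$$

and is nondecreasing in every argument. Thus a resource may drive the later resources, but not the earlier ones. We assume no continuity, convexity or bound on the numbers. A step of weight zero that ignores the decision is called *forced*. We write $u(x)=\sum_{k\in x}u_k$.

#### 1.1.1. Maximizing the profit under upper limits

Given downward closed sets $\mathcal A_t$ of admissible states, the first problem is

$$\text{PACKING}\qquad \max\ u(x)\quad\text{subject to}\quad \sigma_t(x)\in\mathcal A_t,\quad t=1,\dots,n.$$

The complex-demand Knapsack problem is the case in which $z_1,z_2$ are running sums and the only constraint is $z_1^2+z_2^2\le C^2$. The integer variables of [18] are covered by splitting them into binary digits.

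For a non-additive example, group the requests by time slot, and let $z_1,z_2$ be the active and reactive load of the current slot. After each slot, a forced step updates the temperature $z_3$ of a transformer and the depletion $z_4$ of a battery by any monotone laws, and resets $z_1,z_2$.

Another example is accepting jobs in a $d$-machine flow shop with a prescribed job order, release dates and deadlines. Here $z_i$ is the time at which machine $i$ becomes free, and a missed deadline sets $z_d=\infty$. Processing times may depend on starting times, provided that starting later never means finishing earlier.

#### 1.1.2. Minimizing the cost under lower limits

Given upward closed sets $\mathcal A_t$, the second problem is

$$\text{COVERING}\qquad \min\ u(x)\quad\text{subject to}\quad \sigma_t(x)\in\mathcal A_t,\quad t=1,\dots,n.$$

It contains the generation problem of [18]. By negating the states and complementing $x$, it also contains the problem of minimizing the weight of the rejected items in any PACKING instance.

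### 1.2. Related work

With one resource, the classical fully polynomial scheme (FPTAS) applies: round the weights, and keep the best state for each total weight. Woeginger [21] turned such arguments into a general theory of dynamic programs, in which one critical coordinate may be compared exactly and the others must tolerate relative errors. He also showed that the 2-weighted Knapsack problem has no FPTAS unless P = NP. The framework of Halman et al. [9] handles monotone dynamic programs with a scalar state. The approximate Pareto sets of Herzel et al. [10] are exact in one objective. Nondecreasing update rules for several resources are standard in labeling algorithms [12], where they justify pruning by dominance but may leave exponentially many labels.

Several exact constraints can be handled when the demands are additive. The multi-dimensional Knapsack problem has a PTAS [7]; see [2] for recent running times and [8] for linear budgets on independence systems. The complex-demand problem of Yu and Chau [22] has a PTAS [3], and integer, covering and higher-rank variants are treated in [6, 15, 18, 19]. For AC networks with discrete demands, and under restrictions on the data, there is a PTAS for a constant number of lines [14] and a quasi-polynomial scheme for paths [13]. All these results use the arithmetic form of the constraints. We know of no earlier scheme for two or more resources with arbitrary monotone updates.

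A single monotone resource is a monotone branching program in the sense of Meka and Zuckerman [16]. They approximate such programs by narrow ones on most random inputs. We need an approximation that is valid for every input, after a small change of that input.

### 1.3. Our contribution and technique

An *operation* is an evaluation of some $F_{t,i}$, a comparison of two resource levels, a membership test for some $\mathcal A_t$, or an elementary arithmetic step. Throughout, $n\ge4$ and $0<\epsilon\le1/2$.

**Theorem 1.** *For PACKING on a cascade with $d$ resources, a deterministic algorithm finds a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$, or reports infeasibility, in $2^{(d\log n/\epsilon)^{O(d)}}$ operations.*

**Theorem 2.** *For COVERING on a cascade with $d$ resources, a deterministic algorithm finds a feasible solution of value at most $(1+\epsilon)\mathrm{OPT}$, or reports infeasibility, within the same bound.*

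On additive instances the known PTASs are faster. For general cascades, superpolynomial time is unavoidable under the Exponential Time Hypothesis (ETH).

**Theorem 3.** *Assume ETH and fix $\alpha\in(0,1)$. The following statements hold for cascades with weights in $\{0,1\}$ whose rules are given by Boolean circuits of size polynomial in $n$.*

*(a) PACKING has no $\alpha$-approximation in time $n^{o(\log\log n)}$. This holds even with two resources, neither depending on the other, and the single constraint $z_1^2+z_2^2\le C^2$ on the final state.*

*(b) For every even $d\ge4$, PACKING has no $\alpha$-approximation, and COVERING has no $(2-\alpha)$-approximation, in time $2^{o((\log n)^{d/2})}$.*

The main step is a splicing lemma (Lemma 4). Among more than quasi-polynomially many solutions with distinct final levels of a resource, one can be changed slightly so that it ends no higher than a solution that was below it. To prove this, we find many trajectories that cross each other in one time window of small weight and never cross afterwards. A high trajectory descends during that window. It then stays low by following pieces of lower trajectories, and an entropy argument shows that these pieces can be chosen to contain almost the same items.

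Some ingredients are borrowed. Discarding a few items to create slack is familiar from [1, 8]. The recursion of Algorithm 1 is of the type used in [4]. The use of the chain rule resembles correlation rounding [20]. Hiding a satisfying assignment behind a code, as we do for Theorem 3, is an idea found in [5].

### 1.4. Basic notions

An $\alpha$-approximation returns a feasible solution of value at least $\alpha\,\mathrm{OPT}$ for PACKING, and at most $\alpha\,\mathrm{OPT}$ for COVERING. ETH [11] implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. Logarithms and entropies are to base 2.

In Sections 2 and 3 we append forced identity steps so that $n=2^h$. We write $(a,b]=\{a+1,\dots,b\}$. An interval is *dyadic* if it arises from $(0,n]$ by repeated halving. The dyadic intervals form a binary tree whose leaves are the items. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Then $(t^-,t]$ is dyadic. Moreover, if $(a,b]$ is dyadic and $a<t<b$, then $t^-\ge a$.

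We write $f_J(z,x)$ for the state reached from $z$ by processing the interval $J$ with the decisions of $x$. A superscript $\le i$ selects the first $i$ resources. In a cascade, $f_J^{\le i}$ depends only on the first $i$ coordinates of $z$.

We use Mirsky's theorem [17]: a finite partial order whose longest chain has $\ell$ elements splits into $\ell$ antichains. The chain and the antichains are found by a longest-path computation.

## 2. APPROXIMATION SCHEME FOR PACKING

In this section $y\sqsubseteq x$ means $y\subseteq x$, and $x\sqcap y$ means $x\cap y$. We use separate symbols because Section 3 reuses the proofs. Lemmas 1, 3, 4 and 5 need only the cascade form and the following properties.

- **(P1)** The order $\sqsubseteq$ is defined item by item, $\sqcap$ is its meet, and $(x\sqcap y)\triangle x\subseteq x\triangle y$.
- **(P2)** The updates are nondecreasing with respect to $\le$ on states and $\sqsubseteq$ on decisions.

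We call $y$ a *$\delta$-trim* of $x$ if $y\sqsubseteq x$ and $u(x\triangle y)\le\delta u(x)$.

### 2.1. Sketches and the algorithm

A *sketch of order $i$* of a solution $x$ consists of a set $\hat x\sqsubseteq x$ and of states $\tau_0,\dots,\tau_n$ of the first $i$ resources. We require $\tau_0=\sigma_0^{\le i}$ and, for $t=1,\dots,n$,

$$\tau_t\le\sigma_t^{\le i}(x), \tag{1}$$

$$f^{\le i}_{(t^-,t]}(\tau_{t^-},\hat x)\le\tau_t. \tag{2}$$

Since $n^-=0$, a sketch of order $d$ satisfies

$$\sigma_n(\hat x)\le\tau_n\le\sigma_n(x). \tag{3}$$

**Lemma 1.** *There is an absolute constant $c$ with the following property. Given a list $X$ of solutions and $\delta\in(0,1]$, one can compute a sketch of order $d$ of every $x\in X$ such that each $\hat x$ is a $\delta$-trim of $x$, and for every $t$ the states $\tau_t$ take at most $M$ distinct values, where*

$$\log(Mn)\le h\,(c\,d^2h^7/\delta^2)^d.$$

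*The number of operations is polynomial in $|X|$, $n$, $d$ and $1/\delta$.*

We prove this in Sections 2.2 and 2.3. The bound $M$ does not depend on $|X|$, so the lemma can be used repeatedly to shorten lists of partial solutions. Put $\delta=\epsilon/(2h)$.

---

**Algorithm 1** $\mathrm{Solve}(J,z)$

**Require:** A dyadic interval $J$ and a starting state $z$

**Ensure:** A list of subsets of $J$ that are feasible from $z$

1. If $J=\{t\}$, return those of $\emptyset$ and $\{t\}$ that are feasible from $z$.
2. Let $J'$ and $J''$ be the left and right halves of $J$.
3. $X\leftarrow\{y'\cup y''\mid y'\in\mathrm{Solve}(J',z),\ y''\in\mathrm{Solve}(J'',f_{J'}(z,y'))\}$.
4. Apply Lemma 1 to $X$, in the cascade on $J$ with initial state $z$.
5. Group the sketches by their last state.
6. Return one set $\hat x$ of maximum weight from each group.

---

**Lemma 2.** *Let $|J|=2^g$. All sets returned by $\mathrm{Solve}(J,z)$ are feasible from $z$. For every $x\subseteq J$ feasible from $z$, some returned set $y$ satisfies $f_J(z,y)\le f_J(z,x)$ and $u(y)\ge(1-\delta)^gu(x)$.*

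*Proof.* We use induction on $g$, the case $g=0$ being clear. The sets in $X$ are feasible. So are their trims, by (P2) and because each $\mathcal A_t$ is downward closed.

Choose $y'$ for $x\cap J'$ by induction. Since $f_{J'}(z,y')\le f_{J'}(z,x)$, the set $x\cap J''$ is feasible from $f_{J'}(z,y')$, and we choose $y''$ for it by induction. Then $w=y'\cup y''$ belongs to $X$, with $f_J(z,w)\le f_J(z,x)$ and $u(w)\ge(1-\delta)^{g-1}u(x)$.

Let $\tau$ be the last state of the sketch of $w$, and let $y$ be the set returned from its group. By (3), $f_J(z,y)\le\tau\le f_J(z,w)$. Also $u(y)\ge u(\hat w)\ge(1-\delta)u(w)$. ∎

*Proof of Theorem 1.* Return the heaviest set in $\mathrm{Solve}((0,n],\sigma_0)$, or report infeasibility if the list is empty. Lemma 2 gives the ratio $(1-\delta)^h\ge1-\epsilon$.

We may take $M\ge2$. Each call makes at most $M+1$ recursive calls and handles at most $M^2$ sets. The recursion has depth $h$, so the number of operations is

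$$(Mn)^{O(h)}\,\mathrm{poly}(d/\epsilon)\le 2^{O\left(h^2(4c\,d^2h^9/\epsilon^2)^d\right)}.\qquad\blacksquare$$

### 2.2. Splicing trajectories

Fix a resource $i$, a dyadic interval $I=(a_0,b_0]$, and a level $z$ of resource $i$ at time $a_0$. Fix also a finite family of sketches of order $i-1$, called *members*, in which each $\tau_t$ takes at most $M$ values. For $i=1$ these states are empty tuples and $M=1$.

For a member $\rho$, let $x_\rho$ be its set $\hat x$ restricted to $I$, and let $\tau^\rho_t$ be its states. Its *nominal trajectory* is

$$\zeta^\rho_{a_0}=z,\qquad \zeta^\rho_t=F_{t,i}\big(\tau^\rho_{t-1},\zeta^\rho_{t-1},[t\in x_\rho]\big)\quad(t\in I).$$

For $y\subseteq I$, let $\mathrm{out}_\rho(y)$ be the $i$-th coordinate of $f_I^{\le i}((\tau^\rho_{a_0},z),y)$. This is the true final level of resource $i$ under $y$.

**Lemma 3.** *Run $y\subseteq I$ from any starting state. Let $\pi_t$ be the state of the first $i-1$ resources and $\xi_t$ the level of resource $i$. Suppose that $J=(a,b]\subseteq I$ is dyadic, that $y\sqsubseteq x_\rho$ on $J$, and that $\pi_a\le\tau^\rho_a$. Then:*

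*(i) $\pi_t\le\tau^\rho_t$ for $a\le t<b$;*

*(ii) if $\xi_t\le\zeta^\rho_t$ for some $t\in[a,b]$, this remains true at all later times up to $b$.*

*Proof.* For $a<t<b$ we have $a\le t^-<t$, so (i) follows by induction from (2) and (P2). Part (ii) follows from (i) and (P2), one step at a time. ∎

In particular, $\mathrm{out}_\rho(x_\rho)\le\zeta^\rho_{b_0}$.

**Lemma 4 (splicing).** *For $\eta\in(0,1]$ there is a number $Q$, with $\log Q=O(h^4\eta^{-2}\log(Mn))$, such that the following holds. Among any more than $Q$ members with distinct values $\zeta_{b_0}$, there are two members $\rho,\rho'$ and an $\eta$-trim $y$ of $x_\rho$ with*

$$\mathrm{out}_\rho(y)\le\zeta^{\rho'}_{b_0}<\zeta^\rho_{b_0}.$$

*They can be found in a number of operations polynomial in the number of members, $n$, $d$ and $1/\eta$.*

*Proof.* Put

$$\theta=\eta/7,\qquad S=2Mn^2,\qquad W=\lceil1+4h/\theta\rceil,$$

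$$E=\big\lceil 9(h+1)(h+2)\lceil\log S\rceil/\theta\big\rceil,\qquad A=(3n)^E,\qquad Q=(SA)^W.$$

Then $\log Q$ satisfies the stated bound.

Let $\bar u(x)$ be $u(x)$ rounded up to an integer power of two, with $\bar u(x)=0$ if $u(x)=0$. If $k$ is a heaviest item of $x$, then $u_k\le u(x)\le nu_k$. Hence $\bar u$ takes at most $n(h+1)+1\le2n^2$ values. The *signature* of $\rho$ on a dyadic interval $J=(a,b]\subseteq I$ is the pair

$$\big(\tau^\rho_a,\ \bar u(x_\rho\cap J)\big).$$

On each $J$ there are at most $S$ signatures.

*Step 1: common windows.* For a member $\rho$, put $U=\bar u(x_\rho)$, and call $J$ *heavy* if $\bar u(x_\rho\cap J)>\theta U$. Reveal the signature on $I$. Whenever a revealed interval is heavy and is not a leaf, reveal the signatures on its two halves.

A heavy interval carries weight more than $\theta U/2$, so there are at most $2/\theta$ heavy intervals at each depth. Thus at most $W$ signatures are revealed, and the process has at most $S^W$ outcomes. We keep more than $A^W$ members with the same outcome.

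If their common value $U$ is zero, take two of them with $\zeta^{\rho'}_{b_0}<\zeta^\rho_{b_0}$, and put $y=x_\rho\sqcap x_{\rho'}$. This is a $0$-trim of $x_\rho$, and Lemma 3 for $\rho'$ and $J=I$ finishes the proof. So assume $U>0$.

The revealed intervals that were not subdivided partition $I$ into *windows* $(t_{j-1},t_j]$, for $j=1,\dots,p$, where $p\le W$. All remaining members have the same signature on each window. A window is either a heavy leaf, or carries weight at most $\theta U$ in every member.

*Step 2: a window in which all trajectories cross.* For $0\le j\le p$, define a strict partial order by

$$\rho'\prec_j\rho\iff \zeta^{\rho'}_t<\zeta^\rho_t\ \text{ for all } t\in[t_j,b_0].$$

The remaining members form a $\prec_p$-chain of size greater than $A^p$. By Mirsky's theorem, a $\prec_j$-chain of size greater than $A^j$ contains a $\prec_{j-1}$-antichain of size $A$, or a $\prec_{j-1}$-chain of size greater than $A^{j-1}$. The second alternative cannot persist down to $\prec_0$, because all nominal trajectories start at $z$.

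We therefore obtain an index $j$ and a set $\mathcal C$ of $A$ members that is a $\prec_j$-chain and a $\prec_{j-1}$-antichain. For any $\rho'\prec_j\rho$ in $\mathcal C$,

$$\zeta^\rho_t\le\zeta^{\rho'}_t\quad\text{for some } t\in[t_{j-1},t_j). \tag{4}$$

The window $J_0=(t_{j-1},t_j]$ is not a heavy leaf. Otherwise all members would contain its item and have the same $\tau_{t_{j-1}}$. They would then apply the same nondecreasing map to $\zeta_{t_{j-1}}$, and (4) would contradict $\rho'\prec_j\rho$. Hence

$$u(x_\rho\cap J_0)\le\theta U\qquad\text{for all }\rho\in\mathcal C. \tag{5}$$

*Step 3: most items of a high member also occur in low members.* For $k\in I$, let $\mathcal J(k)$ consist of the leaf $\{k\}$ and the siblings of the dyadic intervals $J$ with $k\in J\subsetneq I$. It has at most $h+1$ elements. For $k\in x_\rho$ with $u_k>0$, the *symbol* $\omega(\rho,k)$ consists of $k$ and the signatures of $\rho$ on the intervals of $\mathcal J(k)$. There are at most $nS^{h+1}\le S^{h+2}$ symbols.

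Choose $\rho\in\mathcal C$ uniformly, and then $k\in x_\rho$ with probability $u_k/u(x_\rho)$. Put $\omega=\omega(\rho,k)$. Let $D_1,\dots,D_E$ be the digits, in base $3n$ and most significant first, of the rank of $\rho$ in the chain $\mathcal C$, counted from zero. The chain rule for mutual information gives

$$\sum_{e=1}^E \mathrm I(\omega;D_e\mid D_1,\dots,D_{e-1})\le\mathrm H(\omega)\le(h+2)\log S.$$

So we can fix $e$ and values of $D_1,\dots,D_{e-1}$ such that, conditionally on them,

$$\mathrm I(\omega;D_e)\le\frac{\theta}{9(h+1)}.$$

We work under this conditioning from now on. The digit $D_e$ splits the members with the fixed prefix into equally large consecutive blocks $\mathcal B_1,\dots,\mathcal B_{3n}$, listed from low to high.

Let $m(\omega)$ be the fraction of blocks in which no member has the symbol $\omega$. Given $\omega$, the digit $D_e$ takes at most $3n(1-m(\omega))$ values. As $D_e$ is uniform,

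$$\mathbb E\,m(\omega)\le\mathbb E\big[-\log(1-m(\omega))\big]\le\mathrm I(\omega;D_e)\le\frac{\theta}{9(h+1)}. \tag{6}$$

For a shift $s\in\{1,\dots,n\}$, call $k$ *safe* for $(\rho,s)$ if, for every $(a,b]\in\mathcal J(k)$, some member of $\mathcal B_{s+a}$ has the symbol $\omega(\rho,k)$. Only items of $x_\rho$ with positive weight can be safe. Note that $s+a\le2n-1$.

Choose $s$ uniformly and independently. For fixed $a$, the index $s+a$ is uniform on $n$ of the $3n$ blocks. So, given $(\rho,k)$, the item $k$ is unsafe with probability at most $3(h+1)m(\omega)$. Conditioning on $\rho$ lying in the highest $n$ blocks multiplies $\mathbb E\,m(\omega)$ by at most 3. By (6), $k$ is then unsafe with probability at most $\theta$.

Consequently there are a shift $s$ and a member $\rho$ of the highest $n$ blocks such that

$$u(\{k\in x_\rho: k\text{ is not safe}\})\le\theta u(x_\rho). \tag{7}$$

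Fix this pair.

*Step 4: the splice.* We divide $(t_j,b_0]$ into dyadic *pieces*. A window after $J_0$ that contains no safe item is one piece. Any other window after $J_0$ is divided into its safe leaves and its maximal dyadic subintervals without safe items.

Each piece $J=(a,b]$ has a *guide* $\rho_J\in\mathcal B_{s+a}$ whose signature on $J$ equals that of $\rho$. There are three cases.

- If $J$ is a window without safe items, any member of $\mathcal B_{s+a}$ will do.
- If $J=\{k\}$ is a safe leaf, take a member with the symbol $\omega(\rho,k)$. This guide contains $k$.
- Otherwise the sibling of $J$ contains a safe item $k$. Then $J\in\mathcal J(k)$, and we again take a member with the symbol $\omega(\rho,k)$.

As the guide of $J_0$ we take the lowest member $\rho_0$ of $\mathcal B_1$. From left to right, the guides are nondecreasing in the chain $\mathcal C$, and all lie strictly below $\rho$.

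Let $w$ agree with $x_\rho$ before $J_0$, and with the respective guide on $J_0$ and on each piece. Put $y=x_\rho\sqcap w$.

We first bound the change. On $J_0$, the sets $x_\rho$ and $w$ differ by weight at most $2\theta U\le4\theta u(x_\rho)$, by (5). They agree on the pieces that are safe leaves. On any other piece $J$, equality of signatures gives $u(w\cap J)\le2u(x_\rho\cap J)$, so they differ by weight at most $3u(x_\rho\cap J)$. By (7), these terms total at most $3\theta u(x_\rho)$. By (P1), $y$ is an $\eta$-trim of $x_\rho$.

Now run $y$ from $(\tau^\rho_{a_0},z)$, with $\pi_t,\xi_t$ as in Lemma 3. That lemma, applied to $\rho$ and $I$, gives $\pi_t\le\tau^\rho_t$ for $t<b_0$, and $\xi_t\le\zeta^\rho_t$ for all $t$. Each guide has the same state $\tau_a$ as $\rho$ at the left end of its interval. Hence Lemma 3 also applies to each guide on its interval.

By (4), $\xi_t\le\zeta^\rho_t\le\zeta^{\rho_0}_t$ for some $t\in[t_{j-1},t_j)$. Therefore $\xi_{t_j}\le\zeta^{\rho_0}_{t_j}$. From time $t_j$ on, the nominal trajectories are ordered as in the chain $\mathcal C$. So if $\xi$ is at most the level of one guide at the end of its interval, it is at most the level of the next guide at that time. By Lemma 3(ii), it stays so through the next piece.

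If $\rho'$ is the last guide, we conclude that $\mathrm{out}_\rho(y)=\xi_{b_0}\le\zeta^{\rho'}_{b_0}<\zeta^\rho_{b_0}$.

Steps 1, 2 and 4 are constructive. In Step 3 it suffices to test (7) for all prefixes, members and shifts. ∎

**Lemma 5.** *With $Q$ as in Lemma 4, one can compute for every member $\rho$ an $\eta$-trim $y_\rho$ of $x_\rho$ and a level $\lambda_\rho$ such that*

$$\mathrm{out}_\rho(y_\rho)\le\lambda_\rho\le\zeta^\rho_{b_0}$$

*and the $\lambda_\rho$ take at most $Q$ values. The number of operations is polynomial, as in Lemma 4.*

*Proof.* Start with $y_\rho=x_\rho$, and consider the nonempty intervals $[\mathrm{out}_\rho(y_\rho),\zeta^\rho_{b_0}]$. Repeatedly select the smallest right endpoint, and discard all intervals containing it. The selected points meet every interval, and they come from pairwise disjoint intervals. If there are at most $Q$ of them, they provide the levels $\lambda_\rho$.

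Otherwise, apply Lemma 4 to the members owning these disjoint intervals, and replace $y_\rho$ by the resulting trim of $x_\rho$. The interval of $\rho$ grows and acquires the right endpoint of another interval. Then start the selection again. The number of replacements is at most the square of the number of members. ∎

### 2.3. Construction of the sketches

*Proof of Lemma 1.* Put $\eta=\delta/(2d(h+1))$. Start with the sketches of order 0, in which $\hat x=x$ and $M_0=1$. Suppose that we have sketches of order $i-1$, with at most $M_{i-1}$ states at each time. We append a coordinate $\lambda_t$ to each $\tau_t$, starting with the initial level $\lambda_0$ of resource $i$.

For $t=1,\dots,n$, group the sketches by their value $z=\lambda_{t^-}$. Apply Lemma 5 to each group, with $I=(t^-,t]$ and starting level $z$. Every application uses the unchanged sketches of order $i-1$. For each sketch, this gives the level $\lambda_t$ and an $\eta$-trim $y^t$ of $\hat x$ on $(t^-,t]$.

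When all $t$ have been treated, make all these changes to $\hat x$ at once. The new set $\hat x'$ satisfies $\hat x'\sqsubseteq\hat x$, and $\hat x'\sqsubseteq y^t$ on $(t^-,t]$ for each $t$. By (P2), condition (2) persists for the old coordinates and holds for the new one.

For condition (1), assume inductively that $\lambda_{t^-}$ is at most the level of resource $i$ under $x$. Since $\hat x\sqsubseteq x$, and (1) holds for the old coordinates, the nominal trajectory on $(t^-,t]$ stays at or below the trajectory of $x$. The level $\lambda_t$ is at most its final value, which proves (1).

Each item lies in at most $h+1$ of the intervals $(t^-,t]$. Hence $\hat x'$ is a $\delta/(2d)$-trim of $\hat x$. After $d$ stages, the changed items have total weight at most

$$\big((1+\delta/(2d))^d-1\big)\,u(x)\le\delta u(x).$$

Each value of $\lambda_{t^-}$ gives rise to at most $Q$ values of $\lambda_t$, and $t$ has at most $h$ nonzero binary digits. Thus $M_i\le M_{i-1}Q^h$, and

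$$\log(M_in)\le\big(1+O(h^5\eta^{-2})\big)\log(M_{i-1}n)\le(c\,d^2h^7/\delta^2)\log(M_{i-1}n).$$

Since $\log(M_0n)=h$, the lemma follows. ∎

## 3. APPROXIMATION SCHEME FOR COVERING

For COVERING, slack is created by buying additional items. In Lemma 4 these are the items of the guides, and their cost is already controlled by the signatures.

*Proof of Theorem 2.* Negate all states, replacing $F_t(z,\beta)$ by $-F_t(-z,\beta)$. The admissible sets become downward closed. The updates remain nondecreasing in the state and become nonincreasing in the decision.

Let $y\sqsubseteq x$ now mean $y\supseteq x$, and let $x\sqcap y=x\cup y$. Then (P1) and (P2) hold, so Lemma 1 is valid with the same proof. A $\delta$-trim of $x$ is now a superset of weight at most $(1+\delta)u(x)$.

Run Algorithm 1, keeping a set of minimum weight in Step 6. In the proof of Lemma 2, the assertions about feasibility and states are unchanged. The weight estimates become

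$$u(w)\le(1+\delta)^{g-1}u(x),\qquad u(y)\le u(\hat w)\le(1+\delta)u(w).$$

Hence the cheapest set returned at the root has weight at most $(1+\delta)^h\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. The number of operations is as before. ∎

## 4. LOWER BOUNDS

We use two resources to store an interval of candidate assignments for a 3-CNF formula. Items narrow the interval, and every valuable solution narrows it to a point.

### 4.1. A filtering gadget

Let $B=2^b$, and identify $b$-bit strings with the elements of the field $\mathbb F_B$, so that addition is bitwise. A number $0\le v<B^s$ has base-$B$ digits $v_1,\dots,v_s$, most significant first. Fix lengths $\kappa_1,\dots,\kappa_s\le b$. For $j\in\mathbb F_B$, let $e_{j,i}(v_i)$ be the first $\kappa_i$ bits of the field product $jv_i$, and put

$$e_j(v)=\big(e_{j,1}(v_1),\dots,e_{j,s}(v_s)\big).$$

Two distinct digits collide under $e_{j,i}$ for exactly a fraction $2^{-\kappa_i}$ of all $j$.

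The gadget stores a pair $(v,w)$ with $0\le v\le B^s$ and $-1\le w<B^s$, initially $(0,B^s-1)$. The pair is *wide* if $v<w$, a *point* if $v=w$, and *empty* if $v>w$. It *shrinks* when $v$ increases or $w$ decreases.

The *filter* $(j,\omega)$ replaces $v$ by the least $v'\ge v$ with $e_j(v')=\omega$, or by $B^s$ if there is none. It replaces $w$ by the greatest $w'\le w$ with $e_j(w')=\omega$, or by $-1$. Both maps are nondecreasing. They are computable in time polynomial in $B$ and $s$, since the condition acts on each digit separately.

Fix an integer $\kappa\ge1$. A *phase* consists of $R=2^\kappa sB^2$ rounds, during which $j$ cycles through $\mathbb F_B$, one value per round. In each round, filters with distinct symbols $\omega$ may be applied.

**Lemma 6.** *Suppose that either*

*(i) $\kappa_i=\kappa2^{s-i}$ for all $i$, or*

*(ii) $\kappa_i=\kappa$ for all $i$, and at most one filter is applied per round.*

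*If the pair is wide at the end of a phase, then at most $3\cdot2^{-\kappa}R$ filters were applied.*

*Proof.* The pair only shrinks, so it is wide throughout. Its *key* is $(i,v_1,\dots,v_i,w_i)$, where $i$ is the first position at which $v$ and $w$ differ. When the key changes, either $i$ increases, or $i$ stays fixed and $w_i-v_i$ decreases. So at most $sB$ keys occur, each during a consecutive stretch of time, and at most $sB$ filters change the key.

A filter $(j,\omega)$ that preserves the key has $e_{j,i}(v_i)=e_{j,i}(w_i)$, and the first $i$ components of $\omega$ are determined by $j$ and the key. If the key is present during $R'$ rounds, this collision occurs in at most $2^{-\kappa_i}(R'+B)$ of them. Each such round has at most $2^{\kappa_i-\kappa}$ filters preserving the key. This is clear in case (ii), and in case (i) it follows from $\sum_{i'>i}\kappa_{i'}=\kappa_i-\kappa$.

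The numbers $R'$ sum to at most $R+sB$. Hence the total number of filters is at most

$$sB+2^{-\kappa}(R+sB+sB^2)\le3sB^2=3\cdot2^{-\kappa}R.\qquad\blacksquare$$

Let $\Phi$ be a 3-CNF formula on $sb$ variables, and read numbers below $B^s$ as assignments. The *final test* is a forced step that increases $v$ by one if $v<B^s$ and $v$ does not satisfy $\Phi$. This map is nondecreasing. Afterwards we require $v\le w$.

If $[v,w]$ contains a satisfying assignment, the test is passed. If $\Phi$ is unsatisfiable, only a wide pair passes.

### 4.2. The reductions

*Proof of Theorem 3(a).* Choose $\kappa$ with $3\cdot2^{-\kappa}<\alpha$. Use case (i) of Lemma 6, with $s=\lfloor\log(b/\kappa)\rfloor$, so that symbols have at most $b$ bits. Each round has one item of weight 1 for every symbol $\omega$. Choosing the item applies its filter, and rejecting it does nothing. One phase is followed by the final test.

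Put $\Gamma=B^s$. The resources are $v$ and $\bar w=\Gamma-1-w$. Each is updated by a nondecreasing function of itself and the decision. The requirement $v\le w$ reads $v+\bar w\le\Gamma-1$. To express it as a quadratic constraint, let a last forced step output

$$z_1=\lfloor6\Gamma\sqrt v\rfloor,\qquad z_2=\lfloor6\Gamma\sqrt{\bar w}\rfloor,$$

and put $C=\lceil6\Gamma\sqrt{\Gamma-1}\rceil$. If $v+\bar w\le\Gamma-1$, then $z_1^2+z_2^2\le C^2$. Otherwise $(z_1^2+z_2^2)^{1/2}\ge6\Gamma\sqrt\Gamma-\sqrt2>C$.

If an assignment $a$ satisfies $\Phi$, choose the symbol $e_j(a)$ in each round. Then $a$ stays in $[v,w]$, so $\mathrm{OPT}\ge R$. If $\Phi$ is unsatisfiable, Lemma 6 gives $\mathrm{OPT}<\alpha R$. An $\alpha$-approximation distinguishes the two cases.

The instance has $n=2^{\Theta(b)}$ steps and is built in time $2^{O(b)}$, while $\Phi$ has $N=\Theta(b\log b)$ variables. Any formula can be padded to such a size at the cost of a constant factor. A running time of $n^{o(\log\log n)}$ would therefore decide 3-SAT in time $2^{o(N)}$. ∎

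*Proof of Theorem 3(b).* Write $d=2r+2$. Choose $\kappa$ with $\gamma=3r2^{-\kappa}<\alpha$, and let $b$ be a multiple of $\kappa$. We use pairs at levels $0,\dots,r$. Level $\ell$ stores an interval of $N_\ell$-bit numbers, where $N_\ell=b(b/\kappa)^\ell$.

A phase of level 0 consists of $B$ items of weight 1, one for each $\omega\in\{0,\dots,B-1\}$.

- For PACKING, the pair starts at $(0,B-1)$. Choosing $\omega$ replaces it by $(\max(v,\omega),\min(w,\omega))$. It ends wide if no item is chosen, and empty if at least two are chosen.
- For COVERING, the pair starts at $(B,-1)$. Choosing $\omega$ replaces it by $(\min(v,\omega),\max(w,\omega))$. It ends empty if no item is chosen, and wide if at least two are chosen.

In both cases, choosing only $\omega$ gives the point $\omega$. We then call the phase *sharp*.

For $\ell\ge1$, level $\ell$ is the gadget of Lemma 6(ii), with $s=N_{\ell-1}/\kappa$ digits. Its symbols have $N_{\ell-1}$ bits. Each of its rounds consists of a whole phase of level $\ell-1$, followed by a forced step. This step resets the lower pair, and acts on the pair of level $\ell$ according to the old value of the lower pair:

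- if that was wide, it does nothing;
- if that was the point $\omega$, it applies the filter $(j,\omega)$;
- if that was empty, it sets the pair to $(B^s,-1)$.

The instance is one phase of level $r$, followed by the final test for a formula $\Phi$ on $N_r$ variables.

Every step is monotone with respect to shrinking. For the forced steps between rounds, this holds because the three actions shrink the pair progressively more, and distinct points are incomparable. Each new $v$ or $w$ depends only on its own old value, the pair one level lower, and the decision. Taking $(v,-w)$ as the resources for PACKING, and $(-v,w)$ for COVERING, we obtain cascades with $2r+2$ resources and admissible sets of the required kind. Let $T$ be the total number of phases of level 0.

For every $N_\ell$-bit number $a$, a phase of level $\ell$ can be run so that all its phases of level 0 are sharp and it ends with $a\in[v,w]$. This is clear for $\ell=0$. For $\ell\ge1$, apply it inductively to $e_j(a)$ in each round. The lower pair then ends wide or as the point $e_j(a)$, and $a$ survives. So if $\Phi$ is satisfiable, both instances have a feasible solution of weight $T$.

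Suppose that $\Phi$ is unsatisfiable, and consider a feasible solution. The top phase ends wide. No phase ends empty, because emptiness would propagate to the top.

We claim that in a phase of level $\ell$ that ends wide, at most a fraction $3\ell2^{-\kappa}$ of the phases of level 0 are sharp. This is clear for $\ell=0$. For $\ell\ge1$, Lemma 6 shows that at most a fraction $3\cdot2^{-\kappa}$ of its subphases end as a point. The others end wide, and the induction hypothesis applies to them.

Thus at most $\gamma T$ phases of level 0 are sharp, and the rest end wide. The solution has weight at most $\gamma T<\alpha T$ for PACKING, and at least $(2-\gamma)T>(2-\alpha)T$ for COVERING. Either approximation therefore decides $\Phi$.

For fixed $r$ and $\kappa$, the instance has $n=2^{\Theta(b)}$ steps and is built in time $2^{O(b)}$, while $N_r=\Theta((\log n)^{d/2})$. After padding as in part (a), the claim follows from ETH. ∎

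## 5. CONCLUSION

For a fixed number of resources arranged in a cascade, monotonicity suffices to approximate both Knapsack problems arbitrarily well in quasi-polynomial time, with no violation of the constraints. Under ETH, it does not suffice for polynomial time, and the power of $\log n$ in the exponent must grow linearly with the number of resources.

Three questions remain. First, our proof does not cover feedback, where a resource also depends on later ones: Lemma 4 needs short lists of states for the driving resources before the driven one is treated. Second, we have not determined the exact exponent for any $d\ge2$. Third, the hard instances use specially designed update rules. They leave open whether particular families, such as the storage and flow shop models of Section 1.1, admit a PTAS.
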